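\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Near-Optimal Network Regret\\ from Observed Actions Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

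\begin{document}
\maketitle

\begin{abstract}
We study decentralized online learning when the nodes cannot send messages.
Each node plays one of $K$ actions, sees its own losses and the actions of its neighbors, and is evaluated on the average loss of the network.
A node can convey information only by changing what it plays, and an adaptive adversary can penalize every such change.
As a result, protocols that rely only on scheduled signaling rounds have regret $\Omega(T^{2/3})$.
We show that this barrier can be avoided.
On every connected graph of diameter $\Delta$, every node can have regret $\widetilde O(\sqrt{K\Delta T}+K\Delta^4)$ with high probability, without shared randomness and against an adversary that sees all internal states.
For fixed $K$ and long horizons, unlimited messages would improve this by only logarithmic factors.
The factor $\sqrt K$ is also necessary on every fixed graph, up to logarithms.
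The result follows from a black-box reduction in which nodes imitate their neighbors and learn the edge weights by betting.
We extend it to comparator-adaptive regret for convex losses with integer predictions.
\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized online learning, each node sees a part of the loss but must predict well for the whole network.
Most algorithms close this gap by sending gradients or internal states to neighbors.
Ortega and Jafarkhani~\cite{ortega2026} recently showed that exchanging the \emph{predictions} is enough.
This suggests that a network might learn with no communication channel, only by watching what its members do.

Their predictions, however, are real numbers that are observed exactly.
Such an observation is as powerful as a message, since its low-order digits can carry any finite string at negligible cost.
The situation changes when the predictions are discrete choices.
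A neighbor then sees one sample from a mixed strategy, and any attempt to say something with that sample is paid for in loss.

To state the question, consider $N$ nodes and $K$ actions, which we identify with the basis vectors $e_1,\dots,e_K$.
In round $t$, Node $n$ plays an action $a_{n,t}$ and observes a local loss vector $\ell_{n,t}\in[0,1]^K$.
With $\bar\ell_t\coloneqq\frac1N\sum_m\ell_{m,t}$, the \emph{regret of Node $n$} and the \emph{network regret} are
\begin{align*}
R_{n,T}&\coloneqq\sum_{t=1}^T\ip{\bar\ell_t}{a_{n,t}}-\min_k\sum_{t=1}^T\bar\ell_t(k),\\
R_T^{\mathrm{net}}&\coloneqq\frac1N\sum_{n=1}^NR_{n,T}.
\end{align*}
We bound $\max_nR_{n,T}$, which also bounds the network regret.
Can it be of order $\sqrt T$ if a node sees nothing of the others except its neighbors' actions?

The natural approach suggests that it cannot.
A node can spell out bits with its actions, but an adaptive adversary knows these bits and can charge a constant for each one.
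With $s$ signaling rounds, the nodes act on stale information and lose a further $T/\sqrt s$.
The best trade-off is $T^{2/3}$.

We answer the question in the affirmative.
Stale information is costly only when the average loss has a trend.
In that case, the losses of some node predict the trend, and this node gains by following them.
Its actions then reveal the trend, and its neighbors gain by copying them.
Thus, the information that matters can pay for its own transmission.
The difficulty is that no node sees the average loss, and the adversary can reverse a trend as soon as someone follows it.

Our contributions are the following.
\begin{enumerate}
\item \textbf{Near-optimal regret without messages.}
On every connected graph of diameter $\Delta$, all nodes have regret $\widetilde O(\sqrt{K\Delta T}+K\Delta^4)$ with high probability (Theorem~\ref{thm:hedge}).
Here $\widetilde O$ hides logarithmic factors.
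The proof is a black-box reduction that cancels the variance term in the regret of a rarely updated learner (Theorem~\ref{thm:reduction}).
\item \textbf{Lower bounds.}
Scheduled signaling alone has regret $\Omega(T^{2/3})$ (Proposition~\ref{prop:signal}).
The rate $\sqrt{\Delta T}$ is necessary on every graph, even with unlimited messages.
Without messages, the rate $\sqrt{KT/\ln K}$ is necessary on every fixed graph (Theorem~\ref{thm:lower}).
\item \textbf{Comparator adaptivity at finite precision.}
For convex Lipschitz losses and integer predictions, every node has regret $\widetilde O((1+|u|)\sqrt{\Delta T}+(1+u^2)\Delta^4)$ against all integers $u$ at once (Theorem~\ref{thm:integers}).
\end{enumerate}

\paragraph*{Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} gives the model.
Section~\ref{sec:reduction} develops the reduction, and Section~\ref{sec:hedge} applies it to Hedge.
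Section~\ref{sec:lower} states the lower bounds, Section~\ref{sec:integers} treats convex losses, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Decentralized online learning}

Regret on the network-wide loss was studied in~\cite{yan2013,koppel2015}.
For a gossip matrix with spectral gap $\rho$, Wan et al.~\cite{wan2024} obtain regret $\widetilde O(\rho^{-1/4}\sqrt T)$ in our normalization, with a nearly matching lower bound.
Near-optimal rates are now known for compressed messages~\cite{yang2026} and bandit feedback~\cite{qiu2026}.
With only $s$ communication rounds, regret $\Omega(T/\sqrt s)$ is unavoidable~\cite{wan2022,wan2024}.
Other trade-offs between messages and regret appear in~\cite{kanade2012,woodruff2026}.
All these works use a channel that is separate from the decisions.

The closest work to ours is~\cite{ortega2026}.
It replaces the state gossip of~\cite{ortega2025} by corrections $\beta_{\{n,j\}}\sgn(x_n-x_j)$ with fixed edge weights; see also~\cite{cao2021}.
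We keep its idea of a weighted disagreement correction on each edge.
In our model, the mixed strategies of the neighbors are hidden, so these signs are unavailable.
We use a linear correction based on sampled actions, and we learn its weights.

\subsection{Learning from actions}

In social learning, a basic principle is that an agent can asymptotically match a neighbor by imitation~\cite{bala1998,gale2003}.
These models have a fixed unknown state.
Lemma~\ref{lem:weights} is an adversarial counterpart of this principle, and our update is a variant of DeGroot's rule~\cite{degroot1974}.
Celis and Salehi~\cite{celis2017} study adversarial bandits in which neighbors' actions and rewards are both observed.

Signaling through actions is used in repeated games~\cite{gossner2006} and multiplayer bandits~\cite{boursier2019,bubeck2020,gan2026}.
The environments in these positive results are stochastic or oblivious, so they do not react to the signals.
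To our knowledge, the rate $\sqrt T$ was not known for heterogeneous losses and an adaptive adversary when only actions are observed.

\subsection{Comparator-adaptive online learning}

Our edge learner must have constant regret against the zero weight, as coin-betting algorithms do~\cite{orabona2016}.
It uses the Prod update~\cite{cesa2007}, whose safety against one fixed benchmark was exploited in~\cite{evendar2008,sani2014}.
It also sets aside part of its wealth at each new record, as in~\cite{dawid2011}.
We handle delays by alternating two copies of a learner~\cite{weinberger2002}.
Section~\ref{sec:integers} uses a norm penalty on the iterate, as in~\cite{jacobsen2022}.

\section{Problem setup}\label{sec:setup}

Let $\mathcal G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes and diameter $\Delta$, and let $K\ge2$.
The set $\cN_n$ contains Node $n$ and its neighbors.
Round $t$ has four steps.
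\begin{enumerate}
\item Each node computes a distribution $x_{n,t}$ over the actions from its past observations and private coins.
\item The adversary chooses all $\ell_{n,t}\in[0,1]^K$. It knows the algorithm, all coins drawn so far, and all $x_{n,t}$.
\item The actions $a_{n,t}\sim x_{n,t}$ are drawn independently.
\item Node $n$ observes $\ell_{n,t}$ and $a_{j,t}$ for $j\in\cN_n$.
\end{enumerate}
There is no other interaction.
Since the adversary sees the internal states, the nodes cannot hide a signal with a secret key.

\begin{assumption}[Initial knowledge]\label{ass:know}
Each node knows $N,K,T,\Delta$, a confidence level $\delta\in(0,1)$, and its depth, parent, and children in a fixed breadth-first spanning tree.
\end{assumption}

Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants, and
\[
\Lambda\coloneqq\lceil20\log_2(NKT/\delta)\rceil\ge40.
\]
Each node rounds its losses to multiples of $T^{-2}$.
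This changes the regret by at most one, so we analyze the rounded losses.
Losses after round $T$ are zero.
Inequalities between vectors and positive parts of vectors are componentwise.

\section{The black-box reduction}\label{sec:reduction}

We first describe a rare signaling step, which we call an audit.
We then give the imitation rule used between audits, and show how one audit suffices to update its weights.
The reduction has one free integer parameter $B$, with $K\Delta^3\Lambda\le B\le T$.
The other parameters are
\begin{gather*}
L\coloneqq12K\Delta\Lambda,\qquad
\eps\coloneqq\frac1{12\Delta},\qquad
\theta\coloneqq1-3\eps,\\
\eta\coloneqq\frac\eps B,\qquad
\lambda\coloneqq\frac{2^{-16}}{\Delta B^2},\qquad
\gamma\coloneqq\frac\lambda{2\Lambda}.
\end{gather*}
Note that $L\le12B$ and $\theta^{\Delta+1}\ge1-3\eps(\Delta+1)\ge1/2$.

\subsection{Epochs and audits}

An \emph{epoch} consists of a \emph{play phase} of $B$ rounds followed by an \emph{audit} of $L$ rounds.
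Let $Z_b$ and $\widetilde Z_b$ be the sums of $\bar\ell_t$ over these two phases in epoch $b$.

\begin{definition}[Base learner]\label{def:base}
A base learner is any rule that gives all nodes the same two distributions at the start of epoch $b$: a distribution $y_b$ for the play phase and a distribution $\widetilde y_b$ for the audit.
\end{definition}

When we discuss one epoch, we omit $b$ and number the rounds of its play phase $1,\dots,B$.
After round $B$, the root draws $\sigma$ uniformly from $\{1,\dots,B\}$.
The audit gives every node $\sigma$ and the four vectors
\begin{equation}
Z_b,\qquad\bar\ell_\sigma,\qquad\sum_{t=\sigma+1}^B\bar\ell_t,\qquad\widetilde Z_{b-1},
\label{eq:audit}
\end{equation}
where $\widetilde Z_0=0$.

To implement it, a node signals a bit by playing $e_1$ or $e_2$.
One sweep sends $\sigma$ down the tree, a second sends subtree sums up, and a third sends the totals down.
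After multiplication by $T^2$, each entry of a subtree sum is an integer of size at most $12NT^3<2^\Lambda$.
Thus, a sweep takes $\Delta$ slots of $4K\Lambda$ rounds, one slot for each level.
Each node signals in at most $12K\Lambda$ rounds of the audit, and it samples from $\widetilde y$ in the others.

\subsection{The imitation rule}

Define the centered losses and their suffix sums by
\begin{gather*}
g_{n,t}\coloneqq\ell_{n,t}-\ip y{\ell_{n,t}}\one\in[-1,1]^K,\\
g_t\coloneqq\frac1N\sum_ng_{n,t},\qquad F_s\coloneqq\sum_{t=s}^Bg_t,
\end{gather*}
with $F_{B+1}=0$.
Write $\ip vw_y\coloneqq\sum_ky(k)v(k)w(k)$, and let $\norm\cdot_y$ be the associated seminorm.
We measure the trend in the phase by
\[
Q\coloneqq\norm{F_1}_y^2+\frac1B\sum_{s=1}^B\norm{F_s}_y^2.
\]
Its first term is $\Var_y(Z)$, the variance of $Z(k)$ for $k\sim y$.

A \emph{stream} is a sequence $z=(z_1,\dots,z_B)$ in $\R^K$.
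Its \emph{lagged loss} evaluates each entry on all later rounds:
\[
J(z)\coloneqq\sum_{s<t}\ip{z_s}{g_t}=\sum_{s=1}^B\ip{z_s}{F_{s+1}}.
\]
Since $\ip y{g_t}=0$, subtracting $y$ from every entry does not change $J$.

Node $n$ turns its own losses into a stream of \emph{suggestions},
\[
p_{n,t}(k)\coloneqq y(k)\bigl(1-\omega_tg_{n,t}(k)\bigr),\qquad\omega_t\coloneqq\frac{B+t}{2B}.
\]
Each $p_{n,t}$ is a distribution, and $p_{n,t}\le2y$.
The input streams of Node $n$ are $z_{nn}\coloneqq p_n$ and, for each neighbor $j$, the observed actions $z_{nj}\coloneqq a_j$.

The node holds weights $\beta_{nj}\ge0$ for $j\in\cN_n$, with sum $\bar\beta_n\le1$.
They are fixed during the phase.
It starts from $x_{n,1}=y$ and updates
\begin{align}
x_{n,t+1}={}&x_{n,t}+\eta(x_{n,t}-y)\notag\\
&+\sum_{j\in\cN_n}\beta_{nj}\bigl[\theta(z_{nj,t}-y)-(x_{n,t}-y)\bigr].
\label{eq:update}
\end{align}
The sum is a disagreement correction.
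The term with $\eta$ slightly reinforces the node's own departure from $y$.
Define the \emph{lagged disagreement}
\[
D_{nj}\coloneqq\theta J(z_{nj})-J(x_n).
\]

\begin{lemma}[Feasibility and imitation identities]\label{lem:identities}
\leavevmode
\begin{enumerate}
\item[(a)] Let $h_{nj}(\tau)\coloneqq\theta\beta_{nj}(1+\eta-\bar\beta_n)^{\tau-1}$, and set $z_{nj,s}=y$ for $s\le0$. Then
\begin{equation}
x_{n,t}=y+\sum_{j\in\cN_n}\sum_{\tau=1}^Bh_{nj}(\tau)(z_{nj,t-\tau}-y),
\label{eq:mixture}
\end{equation}
and $\sum_{j,\tau}h_{nj}(\tau)\le1-2\eps$.
In particular, $x_{n,t}$ is a distribution, and $\E x_{n,t}\le2y$ given the history before the phase.
\item[(b)] Every node satisfies
\begin{equation}
\sum_{t=1}^B\ip{\bar\ell_t}{x_{n,t}-y}=\eta J(x_n)+\sum_{j\in\cN_n}\beta_{nj}D_{nj}.
\label{eq:identity}
\end{equation}
In particular, $|\sum_j\beta_{nj}D_{nj}|\le2B$.
\item[(c)] The suggestions satisfy $\frac1N\sum_nJ(p_n)\le B/2-Q/4$.
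\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a), unrolling \eqref{eq:update} gives \eqref{eq:mixture}.
The total weight is $\theta m_B$, where $m_0=0$ and $m_{\tau+1}=(1+\eta-\bar\beta_n)m_\tau+\bar\beta_n$.
By induction, $m_\tau\le(1+\eta)^\tau$.
Hence, the total weight is at most
\[
\theta e^\eps\le\frac{1-3\eps}{1-\eps}\le1-2\eps.
\]
Thus, $x_{n,t}$ is a convex combination of $y$, suggestions, and earlier actions, with coefficients fixed before the phase.
Induction on $t$ gives $\E x_{n,t}\le2y$.

For (b), summing \eqref{eq:update} over the rounds before $t$ gives
\begin{align*}
x_{n,t}-y={}&\eta\sum_{s<t}(x_{n,s}-y)\\
&+\sum_j\beta_{nj}\sum_{s<t}\bigl[\theta(z_{nj,s}-y)-(x_{n,s}-y)\bigr].
\end{align*}
Take the inner product with $g_t$ and sum over $t$.
This proves \eqref{eq:identity}, because $\ip{g_t}{x_{n,t}-y}=\ip{\bar\ell_t}{x_{n,t}-y}$.
The left side of \eqref{eq:identity} and $\eta J(x_n)$ both lie in $[-B,B]$, which gives the last claim.

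For (c), the average in question equals $-\sum_{s<t}\omega_s\ip{g_s}{g_t}_y$.
Expanding the square shows that, for every $r$,
\[
\sum_{r\le s<t}\ip{g_s}{g_t}_y\ge\tfrac12\bigl(\norm{F_r}_y^2-B\bigr).
\]
Give each $r\in\{1,\dots,B\}$ weight $1/(2B)$, and give $r=1$ an additional weight $1/2$.
The total weight of $\{r\le s\}$ is $\omega_s$, so the weighted sum of these inequalities is the claim.
\end{IEEEproof}

The lemma gives the plan of the proof.
By (c), a trend gives some node a stream with very negative lagged loss.
If $D_{nj}$ is not too negative on any edge, this advantage reaches every node.
By (b), it becomes a real gain, provided that $\sum_j\beta_{nj}D_{nj}$ is not positive.
We will learn weights that meet both conditions approximately, summed over the epochs.

\subsection{Estimating lagged losses from one audit}

The estimate $B\ip{z_\sigma}{F_{\sigma+1}}$ of $J(z)$ is unbiased.
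However, its variance need not be controlled by $Q$, because the adversary can start a trend just after a rare action is played.
We therefore pass each stream of distributions through a queue:
\[
q_1\coloneqq0,\quad q_{s+1}\coloneqq(q_s+z_s-4y)_+,\quad z'_s\coloneqq q_s+z_s-q_{s+1}.
\]
The output satisfies $0\le z'_s\le4y$. We use the estimates
\begin{align}
\widehat J(z)&\coloneqq B\bigl(\ip{z'_\sigma}{F_{\sigma+1}}+\ip{q_\sigma}{g_\sigma}\bigr),\notag\\
\widehat D_{nj}&\coloneqq\theta\widehat J(z_{nj})-\widehat J(x_n).
\label{eq:estimate}
\end{align}
Node $n$ can compute them from \eqref{eq:audit}.

Nodes that copy each other can echo a rare action many times.
The next lemma shows that the queues still stay short.
Let $W\coloneqq\Lambda/\eps^2$.
Call a play phase \emph{calm} if, for every node $n$, action $k$, and interval $I$ of rounds in the phase,
\begin{equation}
\sum_{t\in I}a_{n,t}(k)\le4y(k)|I|+W.
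\label{eq:calm}
\end{equation}

\begin{lemma}[Short echoes]\label{lem:echo}
Given the history before it, a play phase is calm with probability at least $1-NKB^2e^{-\Lambda}$.
\end{lemma}
\begin{IEEEproof}
Fix $n,k,I$.
Collect $a_{j,s}(k)$ and $x_{j,s}(k)$ in vectors $A$ and $X$ indexed by pairs $(j,s)$.
Let $H$ have entry $h_{ij}(t-s)$ in row $(i,t)$ and column $(j,s)$ when $j\ne i$ is a neighbor of $i$ and $s<t$.
Its other entries are zero.
By \eqref{eq:mixture} and $p_{i,s}\le2y$,
\begin{equation}
X\le HA+2y(k)(\one-H\one).
\label{eq:branching}
\end{equation}

Let $\norm v_*\coloneqq\sum_j\max_s|v_{j,s}|$.
By Lemma~\ref{lem:identities}(a), $H^\top$ contracts $\norm\cdot_1$ by the factor $1-2\eps$.
It does the same for $\norm\cdot_*$, since
\[
|(H^\top v)_{j,s}|\le\sum_{i\in\cN_j}\max_t|v_{i,t}|\sum_\tau h_{ij}(\tau).
\]
Let $f$ equal $\eps^2$ on $\{n\}\times I$ and zero elsewhere.
Let $\varphi\ge0$ solve $\varphi=f+(1+\eps)H^\top\varphi$.
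Since $(1+\eps)(1-2\eps)\le1-\eps$, we have
\[
\norm\varphi_1\le\norm f_1/\eps,\qquad\norm\varphi_\infty\le\norm\varphi_*\le\norm f_*/\eps=\eps.
\]

Given the past, the entries of $A$ in one round are independent Bernoulli variables with means given by $X$.
As $e^v-1\le(1+\eps)v$ on $[0,\eps]$, iterated conditioning gives
\[
\E\exp\bigl(\varphi^\top A-(1+\eps)\varphi^\top X\bigr)\le1.
\]
By \eqref{eq:branching} and the equation for $\varphi$, the exponent is at least
\[
f^\top A-2y(k)\bigl(\eps\norm\varphi_1+\norm f_1\bigr)\ge f^\top A-4y(k)\norm f_1.
\]
By Markov's inequality, \eqref{eq:calm} fails with probability at most $e^{-\eps^2W}=e^{-\Lambda}$.
A union bound completes the proof.
\end{IEEEproof}

\begin{lemma}[Audit estimates]\label{lem:estimate}
Let $\E_\sigma$ denote expectation given the history up to the end of the play phase.
Then $\E_\sigma\widehat D_{nj}=D_{nj}$ and $|\widehat D_{nj}|\le8B^2$.
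If the phase is calm, then
\[
\E_\sigma\widehat D_{nj}^2\le128B^2(Q+K^2W^2).
\]
\end{lemma}
\begin{IEEEproof}
Since $\sum_{s<t}z_s=q_t+\sum_{s<t}z'_s$, we have $\E_\sigma\widehat J(z)=J(z)$.
Also $\norm{q_\sigma}_1\le\sigma$ and $\norm{F_{\sigma+1}}_\infty\le B-\sigma$, so $|\widehat J(z)|\le4B^2$.

In a calm phase, \eqref{eq:calm} also holds for $p_n$, and hence for $x_n$ by \eqref{eq:mixture}.
For each of these streams,
\[
q_t(k)=\max_{r\le t}\sum_{s=r}^{t-1}\bigl(z_s(k)-4y(k)\bigr)\le W.
\]
By Cauchy--Schwarz, $|\ip{z'_s}{F_{s+1}}|\le4\norm{F_{s+1}}_y$.
Thus, $\E_\sigma\widehat J(z)^2\le B^2(32Q+2K^2W^2)$.
Finally, $\widehat D_{nj}^2\le2\widehat J(z_{nj})^2+2\widehat J(x_n)^2$.
\end{IEEEproof}

\subsection{The local algorithm}

Algorithm~\ref{alg:local} treats each weight as a bet on the corresponding input.
Let $\chi_0$ be the power of two in $(\gamma/2,\gamma]$.
Node $n$ starts with $\beta_{nj}=\chi_0/|\cN_n|$ and a cap $\chi_n=\chi_0$.
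Since $\lambda|\widehat D_{nj}|\le2^{-13}$, each multiplicative factor lies in $[1/2,3/2]$.
Therefore, the weights stay positive and $\bar\beta_n\le\chi_n\le1$ after every epoch.

\begin{algorithm}[t]
\caption{One epoch of imitation at Node $n$}\label{alg:local}
\begin{algorithmic}[1]
\Require Base distributions $y,\widetilde y$, weights $\beta_{nj}$, cap $\chi_n$
\State $x_{n,1}\gets y$
\For{$t=1,\dots,B$}
\State Play $a_{n,t}\sim x_{n,t}$
\State Observe $\ell_{n,t}$ and the neighbors' actions
\State Compute $x_{n,t+1}$ from \eqref{eq:update}
\EndFor
\State Run the audit, sampling from $\widetilde y$ when not signaling
\ForAll{$j\in\cN_n$}
\State $c_{nj}\gets\widehat D_{nj}+\lambda\widehat D_{nj}^2$, with $\widehat D_{nj}$ from \eqref{eq:estimate}
\State $\beta_{nj}\gets\beta_{nj}(1-\gamma c_{nj})$
\EndFor
\If{$\sum_j\beta_{nj}>\chi_n$}
\State Halve every $\beta_{nj}$ and set $\chi_n\gets\min\{1,2\chi_n\}$
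\EndIf
\end{algorithmic}
\end{algorithm}

Below, a superscript $b$ marks the epoch, and $\sum_b$ runs over the first $M$ epochs.

\begin{lemma}[Imitation is safe and effective]\label{lem:weights}
Fix $n$ and $M$. With probability at least $1-(\Lambda+N+1)e^{-\Lambda}$,
\begin{equation}
\sum_b\sum_{j\in\cN_n}\beta_{nj}^bD_{nj}^b\le2,
\label{eq:safe}
\end{equation}
and, for every $j\in\cN_n$,
\begin{equation}
-\sum_bD_{nj}^b\le4BM+3\lambda\sum_b(\widehat D_{nj}^b)^2+\frac{9\Lambda^2}\lambda.
\label{eq:effective}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We omit $n$.
Let $\Gamma\coloneqq-\sum_b\ip{\beta^b}{c^b}$, let $\chi$ be the final cap, and let $\nu$ be the number of halvings.
Set $i_0\coloneqq\log_2(1/\chi_0)$, so that $i_0\le\log_2(2^{18}\Lambda NT^2)\le\Lambda$.

The multiplicative steps add $\gamma\Gamma$ to the total weight.
A halving removes at least half of the current cap.
Hence,
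\begin{equation}
\chi_0+\gamma\Gamma\ge\tfrac12\max\{\chi-\chi_0,\ \nu-i_0\}.
\label{eq:bank}
\end{equation}
Since $1-v\ge e^{-v-v^2}$ for $|v|\le1/2$, the final weight of input $j$ is at least
\[
\frac{2^{-i_0-\nu}}N\exp\Bigl(-\gamma\sum_bc_j^b-\gamma^2\sum_b(c_j^b)^2\Bigr).
\]
It is also at most one.
Taking logarithms and using $\nu\le i_0+2+2\gamma\Gamma$ from \eqref{eq:bank} gives
\begin{equation}
-\sum_bc_j^b\le2\Gamma+\gamma\sum_b(c_j^b)^2+\frac{3\Lambda}\gamma.
\label{eq:prod}
\end{equation}

We now pass from the estimates to the true values.
For each of the $i_0+1$ possible caps $\chi'$, apply Lemma~\ref{lem:conc}(a) to
\[
Y_b=\frac{\ip{\beta^b}{\widehat D^b}}{\chi'}\,\one\{\bar\beta^b\le\chi'\}.
\]
By Cauchy--Schwarz, $Y_b^2\le\sum_j\beta_j^b(\widehat D_j^b)^2/\chi'$.
For $\chi'=\chi$, all the indicators equal one, and we obtain
\begin{equation}
\sum_b\ip{\beta^b}{D^b}\le-\Gamma+\frac{\chi\Lambda}\lambda=-\Gamma+\frac\chi{2\gamma}.
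\label{eq:true}
\end{equation}
By \eqref{eq:bank}, the right side is at most $3\chi_0/(2\gamma)\le2$.
This proves \eqref{eq:safe}.

By Lemma~\ref{lem:identities}(b), \eqref{eq:true} also gives $\Gamma\le2BM+\Lambda/\lambda$.
Applying Lemma~\ref{lem:conc}(a) to $-\widehat D_j^b$ for each $j$ yields
\[
-\sum_bD_j^b\le-\sum_bc_j^b+2\lambda\sum_b(\widehat D_j^b)^2+\frac\Lambda\lambda.
\]
Substitute \eqref{eq:prod}, the bound on $\Gamma$, and $\gamma(c_j^b)^2\le\lambda(\widehat D_j^b)^2$ to obtain \eqref{eq:effective}.
\end{IEEEproof}

\begin{theorem}[Black-box variance cancellation]\label{thm:reduction}
There is a universal constant $C_0\ge1$ with the following property.
Under Assumption~\ref{ass:know}, run Algorithm~\ref{alg:local} with any base learner against any adversary, and let $\alpha\coloneqq1/(192\Delta B)$.
With probability at least $1-\delta/T$, every node $n$ and every $M\le T$ satisfy
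\begin{align*}
\sum_{t=1}^{M(B+L)}\ip{\bar\ell_t}{a_{n,t}}\le{}&\sum_{b=1}^M\bigl(\ip{Z_b}{y_b}+\ip{\widetilde Z_b}{\widetilde y_b}\bigr)\\
&-\alpha\sum_{b=1}^M\Var_{y_b}(Z_b)+C_0P,
\end{align*}
where $P\coloneqq\Lambda^2\Delta B+K\Lambda M$.
\end{theorem}
\begin{IEEEproof}
Fix $M$.
Write $\cJ$ and $\cQ$ for the sums of $J$ and $Q$ over the first $M$ epochs.
We assume that all play phases are calm and that the concentration bounds used below hold.
We count their failure probabilities at the end.

\emph{One link.}
Lemmas~\ref{lem:estimate} and~\ref{lem:conc}(b) give
\[
\sum_b(\widehat D_{nj}^b)^2\le256B^2(\cQ+K^2W^2M)+64B^4\Lambda.
\]
We have $768\lambda B^2\le1/(64\Delta)$.
Also $K^2W^2=O(K\Delta\Lambda B)$, because $B\ge K\Delta^3\Lambda$.
Hence, \eqref{eq:effective} becomes
\begin{equation}
\cJ(x_n)\le\theta\cJ(z_{nj})+\frac{\cQ}{64\Delta}+O(BP)
\label{eq:link}
\end{equation}
for all $n$ and $j\in\cN_n$.

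\emph{One path.}
Fix a shortest path for every ordered pair of nodes in advance.
By Lemma~\ref{lem:identities}(c), some node $m$ has $\cJ(p_m)\le BM/2-\cQ/4$.
Let $n=n_0,\dots,n_r=m$ be the path from $n$ to $m$.
Its sampling noise is the stream
\[
\xi_t\coloneqq\sum_{i=1}^r\theta^i(a_{n_i,t}-x_{n_i,t}).
\]
Apply \eqref{eq:link} to each edge of the path, and then to the input $p_m$ of Node $m$.
There are $r+1\le2\Delta$ links and $\theta^{r+1}\ge1/2$, so
\begin{align}
\cJ(x_n)&\le\theta^{r+1}\cJ(p_m)+\cJ(\xi)+\frac{\cQ}{32}+O(\Delta BP)\notag\\
&\le-\frac{3\cQ}{32}+\cJ(\xi)+O(\Delta BP).
\label{eq:path}
\end{align}

\emph{The sampling noise.}
We bound $\cJ(\xi)$ for each of the $N^2$ fixed paths.
In one phase, let $\Xi\coloneqq\sum_s\xi_s$. Then
\[
J(\xi)=\ip\Xi{F_1}-\sum_{s=1}^B\ip{\xi_s}{g_1+\dots+g_s}.
\]
The losses $g_1,\dots,g_s$ are fixed before the actions of round $s$ are drawn.
Thus, the last sum consists of martingale differences of size at most $2\Delta B$.
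By Azuma's inequality, it contributes at most $2\Delta B\sqrt{2BM\Lambda}=O(\Delta BP)$ over all epochs.

For the first term, let $Y\coloneqq(\ip\Xi{F_1}-\norm{F_1}_y^2/32)_+$.
Actions outside the support of $y$ are never played in the phase, so
\[
Y\le2\Delta B^2,\qquad Y\le8\sum_{k:y(k)>0}\frac{\Xi(k)^2}{y(k)}.
\]
Given the history before the phase, the terms of $\Xi(k)$ are centered and uncorrelated.
By Lemma~\ref{lem:identities}(a),
\[
\E\,\Xi(k)^2\le\sum_{i=1}^r\sum_{s=1}^B\E x_{n_i,s}(k)\le2\Delta By(k).
\]
Hence $\E Y\le16K\Delta B$, and Lemma~\ref{lem:conc}(b) gives $\sum_bY^b\le32K\Delta BM+2\Delta B^2\Lambda$.
Altogether, $\cJ(\xi)\le\cQ/32+O(\Delta BP)$.

\emph{The loss.}
Now \eqref{eq:path} gives $\cJ(x_n)\le-\cQ/16+O(\Delta BP)$.
Since $\eta=1/(12\Delta B)=16\alpha$, \eqref{eq:identity} and \eqref{eq:safe} imply
\[
\sum_b\sum_{t=1}^B\ip{\bar\ell_t^{\,b}}{x_{n,t}^b-y_b}\le-\alpha\cQ+O(P).
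\]
We also have $\cQ\ge\sum_b\Var_{y_b}(Z_b)$.
In the audits, the node departs from $\widetilde y_b$ in at most $12K\Lambda M$ rounds.
By Azuma's inequality, replacing distributions by sampled actions costs at most $\sqrt{2M(B+L)\Lambda}=O(P)$.
This proves the stated inequality.

Over all $M\le T$, the total failure probability is at most
\[
\bigl[NKT^3+T\bigl(N(\Lambda+N+2)+3N^2\bigr)\bigr]e^{-\Lambda}.
\]
This is at most $\Lambda(NKT)^3e^{-\Lambda}\le(NKT)^32^{-\Lambda}\le\delta/T$.
\end{IEEEproof}

\section{Hedge as a concrete instance}\label{sec:hedge}

Hedge~\cite{freund1997} with rate $\alpha$ chooses $y_b(k)$ proportional to $\exp(-\alpha\sum_{i<b}Z_i(k))$.
If $\alpha Z_b\in[0,1]^K$ for all $b$, then every action $k$ satisfies
\begin{equation}
\sum_b\ip{Z_b}{y_b-e_k}\le\frac{\ln K}\alpha+\alpha\sum_b\Var_{y_b}(Z_b).
\label{eq:hedge}
\end{equation}
This standard bound follows by applying $e^{-v}\le1-v+v^2$, for $|v|\le1$, to the centered losses in the usual potential argument.
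With our rate, the last term can be of order $T/\Delta$.
It is exactly the term that Theorem~\ref{thm:reduction} cancels.

\begin{theorem}[Regret from observed actions]\label{thm:hedge}
Under Assumption~\ref{ass:know}, there is an algorithm such that, against every adversary, with probability at least $1-\delta$,
\[
R_T^{\mathrm{net}}\le\max_nR_{n,T}\le O\bigl(\sqrt{K\Delta T\Lambda^3}+K\Delta^4\Lambda^3\bigr).
\]
\end{theorem}
\begin{IEEEproof}
Let $B=K\Delta^3\Lambda+\lceil\sqrt{KT/(\Delta\Lambda)}\rceil$.
If $B>T$, the claim follows from $R_{n,T}\le T$.
Otherwise, the horizon is covered by $M=\lceil T/(B+L)\rceil\le2T/B$ epochs.

Let $y_b$ be given by Hedge with rate $\alpha$.
The vector $\widetilde Z_b$ is known after audit $b+1$.
We therefore obtain $\widetilde y_b$ from two more copies of Hedge, one for odd and one for even epochs, each with rate $1/(\Delta L)$.
By \eqref{eq:hedge}, their total regret is at most $2\Delta L\ln K+LM/\Delta=O(P)$.

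Add this bound and \eqref{eq:hedge} to Theorem~\ref{thm:reduction}.
The variance terms cancel, and $(\ln K)/\alpha=O(P)$.
Thus, $R_{n,T}\le O(\Lambda^2\Delta B+K\Lambda T/B)$, which is the claim.
\end{IEEEproof}

The first term dominates once $T\ge K\Delta^7\Lambda^3$.
Node $n$ uses $O(K|\cN_n|)$ arithmetic operations per round on average.

\section{Why signaling can fail, and what is unavoidable}\label{sec:lower}

The algorithm combines signaling with imitation.
We first show that neither works in its simple form, and then give lower bounds for all algorithms.
The proofs are in Appendix~\ref{app:lower}.

\subsection{Fixed imitation and scheduled signaling}

Take two nodes and two actions.
Suppose that Node 2 copies the last action of Node 1 with a fixed probability $\beta$, and otherwise plays uniformly.
If the adversary puts loss one on that action and zero on the other, the expected regret of Node 2 is at least $\beta(T-1)/2$.
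Scheduled signaling also falls short.

\begin{proposition}[Scheduled signaling has regret $\Omega(T^{2/3})$]\label{prop:signal}
Let $N=K=2$, and fix a set $\mathcal S$ of rounds.
Suppose that $x_{1,t}$ is a point mass for every $t\in\mathcal S$, and that Node 2 ignores the actions of Node 1 outside $\mathcal S$.
Then some adversary forces $\max_n\E R_{n,T}=\Omega(T^{2/3})$.
\end{proposition}

\subsection{Lower bounds for every algorithm}

\begin{theorem}[Diameter and number of actions]\label{thm:lower}
Let $d$ be the minimum degree of $\mathcal G$.
For every algorithm, some adversary forces
\[
\max_n\E R_{n,T}=\Omega\Biggl(\min\Biggl\{T,\sqrt{\Bigl(\Delta+\frac K{d\ln K}\Bigr)T}\Biggr\}\Biggr).
\]
The bound with $\Delta$ alone holds even if neighbors also exchange arbitrary messages once per round.
\end{theorem}

The diameter term is the usual delay argument~\cite{weinberger2002,wan2024}.
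For fixed $K$ and long horizons, it shows that Theorem~\ref{thm:hedge} is within logarithmic factors of the best rate with unlimited messages, uniformly over all graphs.
The second term is specific to the absence of messages.
It shows that the regret must grow polynomially in $K$, although each node sees its entire loss vector.

\section{Extension to comparator-adaptive regret}\label{sec:integers}

We return to the convex losses of~\cite{ortega2026}, but now the predictions have finite precision.
After rescaling, the predictions $a_{n,t}$ are integers, and each $\ell_{n,t}:\R\to\R$ is convex and $1$-Lipschitz.
A node observes its neighbors' predictions, and its own loss at its prediction and the adjacent integers.
Let
\[
R_{n,T}(u)\coloneqq\sum_{t=1}^T\bigl(\bar\ell_t(a_{n,t})-\bar\ell_t(u)\bigr).
\]
We use $K=2$ in the definitions of $\Lambda$ and $L$.

\begin{theorem}[Integer predictions]\label{thm:integers}
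Under Assumption~\ref{ass:know}, there is an algorithm such that, with probability at least $1-\delta$, all nodes $n$ and all $u\in\Z$ satisfy
\[
R_{n,T}(u)\le O\bigl((1+|u|)\sqrt{\Delta T\Lambda^3}+(1+u^2)\Delta^4\Lambda^3\bigr).
\]
\end{theorem}
\begin{IEEEproof}
\emph{Two actions per phase.}
Each phase has a common base point $w\in\R$.
Its two actions are $\lfloor w\rfloor$ and $\lfloor w\rfloor+1$, and its base distribution has mean $w$.
This distribution has variance $v(w)\coloneqq(w-\lfloor w\rfloor)(\lfloor w\rfloor+1-w)$.
Node $n$ gives the reduction the loss vector $\frac12(1-s_{n,t},1+s_{n,t})$, where
\[
s_{n,t}\coloneqq\ell_{n,t}(\lfloor w\rfloor+1)-\ell_{n,t}(\lfloor w\rfloor).
\]
Let $\bar s_t$ be the average slope.
By convexity, $R_{n,T}(u)\le\sum_t\bar s_t(a_{n,t}-u)$ for every integer $u$.
If play phase $b$ has base point $w_b$ and total average slope $S_b$, then $\Var_{y_b}(Z_b)=v(w_b)S_b^2$.

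\emph{The base learner.}
Set $\mu\coloneqq\sqrt{\Delta\Lambda^3/T}$, $\kappa\coloneqq2C_0\Lambda+2$, and
\[
\bar B(w)\coloneqq4\Delta^3\Lambda+\frac{2\kappa}{\mu(1+|w|)},\quad
\psi(w)\coloneqq\frac{v(w)+1/T}{2^{10}\Delta\bar B(w)}.
\]
If $\mu>1$ or $\bar B(0)>T$, always predicting zero has regret at most $|u|T$, which meets the bound.
Assume otherwise.

Let $f$ solve $f'=\psi(f)$ with $f(0)=0$.
It is an odd increasing bijection of $\R$, so $\Phi(z)\coloneqq\int_0^zf$ is convex.
Play phase $b$ has length $B_b$, the largest power of two not exceeding $\bar B(w_b)$, where
\[
w_b\coloneqq f\Bigl(-\sum_{i<b}S'_i\Bigr),\qquad S'_b\coloneqq S_b+\mu B_b\sgn(w_b).
\]
We keep a separate copy of Algorithm~\ref{alg:local} for each length.
The audit base points come from two alternating copies of online gradient descent, started at zero with step size $L^{-2}$.
Over $M$ epochs, their linearized regret is at most $u^2L^2+M$.

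\emph{Stability.}
On $[w_b-1,w_b+1]$, we have $\bar B\ge B_b/2$ and $|\bar B'|\le\bar B$.
Thus, $\psi$ and $|\psi'|$ are at most $3\cdot2^{-10}/B_b$ there.
Also, $|S'_b|\le2B_b$ and $(\ln f')'=\psi'(f)$ almost everywhere.
It follows that $|w_{b+1}-w_b|\le1$, and that $f'\le2\psi(w_b)$ between the corresponding arguments.

In particular, all predictions have size at most $T+1$.
For $|u|>T$, the regret is therefore at most $2u^2$.
From now on, let $|u|\le T$, so that rounding the loss vectors changes the linearized regret by $O(1)$.

\emph{The regret.}
Taylor's theorem for $\Phi$ and Fenchel's inequality give
\[
\sum_bS'_b(w_b-u)\le\Phi^*(u)+\sum_b\psi(w_b)(S'_b)^2.
\]
Since $(S'_b)^2\le2S_b^2+2\mu^2B_b^2$, we have
\[
\psi(w_b)(S'_b)^2\le\frac{v(w_b)S_b^2}{192\Delta B_b}+1+\mu B_b.
\]
Moreover, $S_b(w_b-u)\le S'_b(w_b-u)+\mu B_b(|u|-|w_b|)$.

Apply Theorem~\ref{thm:reduction} to each of the at most $T$ copies, treating the epochs of the other copies as part of the history.
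The variance terms cancel, and the distinct lengths sum to at most $2\bar B(0)$.
Hence, with probability at least $1-\delta$,
\begin{align*}
R_{n,T}(u)\le{}&\Phi^*(u)+u^2L^2+O\bigl(\Lambda^2\Delta\bar B(0)\bigr)\\
&+\sum_b\bigl[\kappa+\mu B_b(1+|u|-|w_b|)\bigr].
\end{align*}
The choice of $B_b$ gives $\kappa\le\mu B_b(1+|w_b|)$.
As $\sum_bB_b\le2T$, the last sum is at most $2\mu T(2+|u|)$.
Finally, $\int_0^1\mathrm dw/(v(w)+1/T)=O(\Lambda)$, so
\begin{align*}
\Phi^*(u)&\le|u|\int_0^{|u|}\frac{\mathrm dw}{\psi(w)}
=O\Bigl(|u|\Delta\Lambda\sum_{0\le i<|u|}\bar B(i)\Bigr)\\
&=O\bigl(u^2\Delta^4\Lambda^2+|u|\Delta\Lambda^3/\mu\bigr).
\end{align*}
Since $\mu T=\Delta\Lambda^3/\mu=\sqrt{\Delta T\Lambda^3}$, the claim follows.
\end{IEEEproof}

On a path, the leading graph factor is $\sqrt N$ up to logarithms, while the factor in~\cite{ortega2026} is of order $N$ with exact real predictions.
That algorithm has other advantages: it does not need $T$, its regret at $u=0$ is constant, and its bound has no $u^2$ term.

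\section{Conclusion}\label{sec:conclusion}

A network can learn at a near-optimal rate when its nodes only watch each other's actions.
Rare signals decide whom to imitate, and imitation carries the remaining information.
Up to logarithms, the leading term for the worst node is optimal in $T$ and $\Delta$ for fixed $K$, and in $T$ and $K$ for a fixed graph.
We have not determined the joint dependence: on graphs of bounded degree, it lies between $\sqrt{K+\Delta}$ and $\sqrt{K\Delta}$, again up to logarithms.
We also do not know whether the additive term $K\Delta^4$ or the spanning tree can be removed.

\appendices

\section{Concentration bounds}

We use two standard martingale inequalities.

\begin{lemma}\label{lem:conc}
Let $(\cF_b)$ be a filtration, let $Y_b$ be $\cF_{b+1}$-measurable, and let $\bar Y_b\coloneqq\E[Y_b\mid\cF_b]$.
For a fixed number of terms, each of the following holds with probability at least $1-e^{-\Lambda}$.
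\begin{enumerate}
\item[(a)] If $|\lambda Y_b|\le1/2$, then $\sum_b\bar Y_b\le\sum_b(Y_b+\lambda Y_b^2)+\Lambda/\lambda$.
\item[(b)] If $0\le Y_b\le A$, then $\sum_bY_b\le2\sum_b\bar Y_b+A\Lambda$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a), the inequality $e^{-v-v^2}\le1-v$ for $|v|\le1/2$ gives
\[
\E\bigl[e^{\lambda\bar Y_b-\lambda Y_b-\lambda^2Y_b^2}\mid\cF_b\bigr]\le e^{\lambda\bar Y_b}(1-\lambda\bar Y_b)\le1.
\]
For (b), the inequality $e^v\le1+2v$ on $[0,1]$ gives $\E[e^{(Y_b-2\bar Y_b)/A}\mid\cF_b]\le1$.
In both cases, multiply over $b$ and apply Markov's inequality.
\end{IEEEproof}

\section{Lower bound proofs}\label{app:lower}

\subsection{Scheduled signaling}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:signal}]
Let $s=|\mathcal S|$.
In each round of $\mathcal S$, a first adversary gives both nodes loss one on the action that Node 1 is about to play.
All other losses are zero.
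Then $R_{1,T}\ge s/2$.

A second adversary cuts the horizon after each round of $\mathcal S$.
This gives at most $s+1$ intervals, with lengths $\tau_i$.
In interval $i$, Node 1 has loss $(1/2,(1+\zeta_i)/2)$, where the $\zeta_i$ are independent uniform signs.
Node 2 has loss $(1/2,1/2)$.
Its actions in interval $i$ are independent of $\zeta_i$, so its expected total loss is $T/2$.
By the Khintchine and Cauchy--Schwarz inequalities,
\[
\E R_{2,T}=\frac18\E\Bigl|\sum_i\tau_i\zeta_i\Bigr|=\Omega\Bigl(\frac T{\sqrt{s+1}}\Bigr).
\]
The larger of the two bounds is $\Omega(T^{2/3})$.
\end{IEEEproof}

\subsection{Arbitrary algorithms}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Fix a node $n$, a set $U\not\ni n$ of at least $N/2$ nodes, and an integer $1\le\tau\le T$.
Use $M=\lfloor T/\tau\rfloor$ windows of length $\tau$, with zero losses afterward.

In each window, the adversary draws independent uniform signs $\zeta(2),\dots,\zeta(K)$.
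Let $\cF_t$ be generated by the history before the window and by everything Node $n$ knows when it chooses $x_{n,t}$.
The adversary can compute $\widehat\zeta_t\coloneqq\E[\zeta\mid\cF_t]$.
For $k\ge2$, it gives every node in $U$ the loss
\[
\tfrac12+\tfrac14\bigl(\zeta(k)-\widehat\zeta_t(k)\bigr)\in[0,1].
\]
All other entries of all loss vectors are $1/2$.
Thus, Node $n$ has expected loss $1/2$ in each of these rounds, which is also the loss of the first action.

Let $Y_b(k)$ be the sum of $\zeta(k)-\widehat\zeta_t(k)$ over window $b$, and let $S(k)\coloneqq\sum_bY_b(k)$.
The $Y_b(k)$ are martingale differences of size at most $2\tau$.
Comparing with the better of actions $1$ and $k$ gives
\[
\E R_{n,T}\ge\tfrac18\E(-S(k))_+=\tfrac1{16}\E|S(k)|.
\]
Suppose that every round satisfies
\begin{equation}
\sum_{k\ge2}\E\widehat\zeta_t(k)^2\le\frac{K-1}2.
\label{eq:ignorance}
\end{equation}
Then $\sum_k\E[Y_b(k)\zeta(k)]\ge\tau(K-1)/2$ in each window.
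By Cauchy--Schwarz, $\sum_k\E Y_b(k)^2\ge\tau^2(K-1)/4$.
Hence, some $k$ has $\E S(k)^2\ge M\tau^2/4$.
Azuma's inequality gives $\E S(k)^4=O(M^2\tau^4)$, so H\"older's inequality yields
\[
\E|S(k)|\ge\frac{(\E S(k)^2)^{3/2}}{(\E S(k)^4)^{1/2}}=\Omega(\sqrt{\tau T}).
\]
It remains to verify \eqref{eq:ignorance} for two choices of $n$, $U$, and $\tau$.

For the diameter term, take two nodes at distance $\Delta$.
One of them, $n$, is at distance at least $\lceil\Delta/2\rceil$ from half of the nodes or more.
Let $U$ be this set, and let $\tau=\min\{T,\lceil\Delta/2\rceil\}$.
No information about $\zeta$ reaches $n$ during its window, even with messages.
Thus, $\widehat\zeta_t=0$.

For the other term, let $n$ have degree $d$, let $U=V\setminus\{n\}$, and let
\[
\tau=\min\Bigl\{T,\ 1+\Bigl\lfloor\frac{K-1}{4d\ln K}\Bigr\rfloor\Bigr\}.
\]
The signs are independent of each other, of the earlier history, and of the coins of Node $n$.
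The only other information in $\cF_t$ consists of at most $(\tau-1)d$ observed actions.
Writing $I$ for mutual information, Pinsker's inequality gives
\begin{align*}
\frac12\sum_k\E\widehat\zeta_t(k)^2&\le\sum_kI(\zeta(k);\cF_t)\le I(\zeta;\cF_t)\\
&\le(\tau-1)d\ln K\le\frac{K-1}4.
\end{align*}
This proves \eqref{eq:ignorance}.
The larger of the two resulting bounds gives the theorem.
\end{IEEEproof}

\end{document}
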